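# A SHORT PROOF OF R-LINEAR CONVERGENCE FOR TWO GOLDEN RATIO PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Zhang proved that their two golden ratio projection algorithms converge R-linearly for a solvable variational inequality in a real Hilbert space whose operator is $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous. We give one short, self-contained proof for both algorithms. The limit of the adaptive step-sizes is computed exactly, and it satisfies the classical step-size condition for the Lipschitz constant observed along the iteration. A completed square and the triangle inequality then finish the argument. The proof needs only $0<\mu<2\eta/L$ for the step-size parameter and $\psi>1$ for the averaging parameter, with any initial step-size $\lambda_1>0$. It thus removes the original restrictions $\mu<\sqrt{2\lambda_1\eta}$ and $\psi\le(1+\sqrt5)/2$.

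**Keywords.** Variational inequality, Strong pseudo-monotonicity, Golden ratio projection algorithm, Adaptive step-size, R-linear convergence.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15.

## 1. Introduction

Fix a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a mapping $A:H\to H$. The variational inequality VI$(A,C)$ asks for a point $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We study the case in which $A$ is $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous.

For such operators, Khanh and Vuong [5] analyzed the projection method $x_{n+1}=P_C(x_n-\lambda Ax_n)$ through the estimate

$$\big[1+\lambda(2\eta-\lambda L^2)\big]\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2.\tag{1.2}$$

It yields linear convergence when $0<\lambda L^2<2\eta$. Shehu and Iyiola [9] added alternating inertia to this method. Shehu, Dong and Liu [10] treated a version with nonincreasing adaptive step-sizes, of the kind used by Yang and Liu [4].

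For monotone problems, Malitsky [8] introduced the golden ratio algorithm, which for (1.1) reads

$$w_n=\frac{\psi-1}{\psi}x_n+\frac1\psi w_{n-1},\qquad x_{n+1}=P_C(w_n-\lambda Ax_n),\tag{1.3}$$

with $\psi=(1+\sqrt5)/2$. Larger values of $\psi$ were justified by Alacaoglu, Böhm and Malitsky [1] and by Soe, Tam and Vetrivel [6].

Chu and Zhang [11] kept the average in (1.3), but evaluated $A$ at $w_n$ and used the step-sizes of [10]. Their two methods are Algorithms 1 and 2 below. In [11, Theorems 3.2 and 4.1] they proved R-linear convergence for solvable, strongly pseudo-monotone, Lipschitz problems, provided that

$$0<\mu<\min\Big\{\sqrt{2\lambda_1\eta},\frac{2\eta}{L}\Big\},\qquad 1<\psi\le\frac{1+\sqrt5}{2}.\tag{1.4}$$

Theirs is the only earlier proof of these two theorems that we know, and the purpose of this note is to give a simpler one. The changes are as follows.

- We work with the largest Lipschitz quotient $\ell$ of the run, taken as a supremum. The step-sizes tend to $\lambda=\min\{\lambda_1,\mu/\ell\}$, so $\lambda\ell^2<2\eta$ is immediate. This replaces the ratios $\lambda_n/\lambda_{n+1}$, the auxiliary constants $\varepsilon,\tau$ and the parameter estimates in [11, (3.6)–(3.9)]. It also makes the condition $\mu<\sqrt{2\lambda_1\eta}$ unnecessary.
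- The average is handled by the triangle inequality, for any $\psi>1$. We neither invert the recursion nor use the squared-norm identities [11, (3.11) and (4.7)].
- We follow the error of $w_n$ in both algorithms. The alternating method then needs no further computation, and the analysis of even and odd subsequences in [11, (4.5)–(4.11)] disappears.

The ingredients are elementary and have precedents. Our one-step estimate, proved in full below, is the Khanh–Vuong estimate (1.2) with $\ell$ in place of $L$, and the same calculation underlies [11, (3.8)]. The average is a relaxation in the sense of Mann [7], for which the triangle inequality is a standard tool. Expressing a step-size through the running maximum of local Lipschitz estimates is familiar from auto-conditioned gradient methods [2]. Our contribution is to combine these ideas into a shorter proof with weaker hypotheses.

Section 2 fixes the terminology. Sections 3 and 4 prove the two theorems, Section 5 examines the parameter conditions on an explicit example, and Section 6 concludes.

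## 2. Preliminaries

**Definition 2.1.** Let $\eta,L>0$. We call $A:H\to H$

(a) *$\eta$-strongly pseudo-monotone* if $\langle Ax,x-y\rangle\ge\eta\|x-y\|^2$ whenever $x,y\in H$ satisfy $\langle Ay,x-y\rangle\ge0$;

(b) *$L$-Lipschitz continuous* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

**Definition 2.2.** The *metric projection* $P_Cu$ of $u\in H$ is the point of $C$ nearest to $u$.

The only fact that we quote is its defining inequality (see [3]):

$$\langle u-P_Cu,\,P_Cu-y\rangle\ge0,\quad\forall u\in H,\ y\in C.\tag{2.1}$$

**Definition 2.3.** A sequence $\{x_n\}$ converges *R-linearly* to $x^*$ if $\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}<1$. In particular, it then converges strongly.

## 3. Golden ratio projection algorithm

Our hypotheses on the problem are those of [11].

**Assumption 1.** The mapping $A:H\to H$ is $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous, and (1.1) has a solution.

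---

**Algorithm 1** (golden ratio projection algorithm of [11], with a wider parameter range)

Take $\lambda_1>0$, $\mu\in(0,2\eta/L)$, $\psi>1$ and $x_1,w_0\in H$. For $n=1,2,\dots$, put

$$w_n=\frac{\psi-1}{\psi}x_n+\frac1\psi w_{n-1},\tag{3.1}$$

$$x_{n+1}=P_C(w_n-\lambda_nAw_n),\tag{3.2}$$

$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\dfrac{\mu\|w_n-x_{n+1}\|}{\|Aw_n-Ax_{n+1}\|}\Big\},&Aw_n\ne Ax_{n+1},\\[2mm]\lambda_n,&Aw_n=Ax_{n+1}.\end{cases}\tag{3.3}$$

---

In [11] the iteration stops when $w_n=x_{n+1}$. From such an index on, the recursion repeats the same point forever, so we lose nothing by omitting the test.

**Remark 3.1.** Put

$$L_n=\frac{\|Aw_n-Ax_{n+1}\|}{\|w_n-x_{n+1}\|},\qquad\ell=\sup_{n\ge1}L_n\le L,$$

with the conventions $0/0=0$ and $\mu/0=+\infty$. Rule (3.3) says that $\lambda_{n+1}=\min\{\lambda_1,\mu/L_1,\dots,\mu/L_n\}$. Hence

$$\lambda_n\to\lambda:=\min\{\lambda_1,\mu/\ell\}>0,\qquad\lambda\ell^2\le\mu\ell\le\mu L<2\eta.\tag{3.4}$$

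**Theorem 3.2.** *Under Assumption 1, problem (1.1) has exactly one solution $x^*$. For all $\lambda_1>0$, $\mu\in(0,2\eta/L)$, $\psi>1$ and all starting points, the sequence $\{x_n\}$ of Algorithm 1 converges R-linearly to $x^*$.*

*Proof.* Let $x^*$ be any solution. Fix $n\ge1$ and write $d=x_{n+1}-x^*$ and $e=w_n-x_{n+1}$. As $x_{n+1}\in C$, we have $\langle Ax^*,d\rangle\ge0$, and so $\langle Ax_{n+1},d\rangle\ge\eta\|d\|^2$. Apply (2.1) to (3.2) with $y=x^*$, and then use $\|Aw_n-Ax_{n+1}\|\le\ell\|e\|$:

$$\langle e,d\rangle\ge\lambda_n\langle Aw_n,d\rangle\ge\lambda_n\big(\eta\|d\|^2-\ell\|e\|\|d\|\big).$$

Completing the square gives

$$\begin{aligned}\|w_n-x^*\|^2&=\|d\|^2+2\langle e,d\rangle+\|e\|^2\\&\ge\big[1+\lambda_n(2\eta-\lambda_n\ell^2)\big]\|d\|^2+\big(\|e\|-\lambda_n\ell\|d\|\big)^2.\end{aligned}\tag{3.5}$$

By (3.4), the factor in square brackets has a limit greater than $1$. So there are $q\in(0,1)$ and $N\ge1$ such that

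$$\|x_{n+1}-x^*\|\le q\|w_n-x^*\|,\quad\forall n\ge N.\tag{3.6}$$

Put $r=\frac{(\psi-1)q+1}{\psi}\in(q,1)$. By (3.1) and the triangle inequality,

$$\|w_{n+1}-x^*\|\le\frac{\psi-1}{\psi}\|x_{n+1}-x^*\|+\frac1\psi\|w_n-x^*\|\le r\|w_n-x^*\|,\quad\forall n\ge N.\tag{3.7}$$

Thus $\|x_{n+1}-x^*\|\le qr^{n-N}\|w_N-x^*\|$ for $n\ge N$, which is R-linear convergence. Every solution is the limit of $\{x_n\}$, so there is only one. $\square$

## 4. Alternating golden ratio projection algorithm

The second method of [11] averages only at odd indices.

---

**Algorithm 2** (alternating golden ratio projection algorithm of [11], with a wider parameter range)

Run Algorithm 1 with (3.1) replaced by

$$w_n=\begin{cases}\dfrac{\psi-1}{\psi}x_n+\dfrac1\psi w_{n-1},&n\text{ odd},\\[2mm]x_n,&n\text{ even}.\end{cases}\tag{4.1}$$

---

The stopping test is omitted for the same reason as before.

**Theorem 4.1.** *Under Assumption 1, for all $\lambda_1>0$, $\mu\in(0,2\eta/L)$, $\psi>1$ and all starting points, the sequence $\{x_n\}$ of Algorithm 2 converges R-linearly to the unique solution $x^*$ of (1.1).*

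*Proof.* The derivation of (3.4)–(3.6) did not use (3.1), so it remains valid. For $n\ge N$, the bound $\|w_{n+1}-x^*\|\le r\|w_n-x^*\|$ follows as in (3.7) if $n$ is even. If $n$ is odd, it follows from (3.6), because $w_{n+1}=x_{n+1}$ and $q<r$. Hence again $\|x_{n+1}-x^*\|\le qr^{n-N}\|w_N-x^*\|$ for $n\ge N$. $\square$

All parameters satisfying (1.4) are admitted, so Theorems 3.2 and 4.1 contain the two theorems of [11].

**Remark 4.2.** The shorter proof loses nothing in the rate. Put $m=\min\{\lambda_1,\mu/L\}$ and

$$q_0=\big[1+m(2\eta-\mu L)\big]^{-1/2},\qquad r_0=\frac{(\psi-1)q_0+1}{\psi}.$$

By (3.4), $\lambda(2\eta-\lambda\ell^2)\ge m(2\eta-\mu L)$. Hence (3.6) holds for every $q\in(q_0,1)$, with $N$ depending on $q$. It follows that $\limsup_n\|x_n-x^*\|^{1/n}$ is at most $r_0$ for Algorithm 1. For Algorithm 2 the factors $q$ and $r$ alternate, which gives the bound $\sqrt{q_0r_0}$.

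Under (1.4), the final estimates of [11] give the respective bounds

$$\Big(\frac{(\psi-1)\tilde q^{\,2}+1}{\psi}\Big)^{1/2}\quad\text{and}\quad\sqrt{\tilde q},\qquad\text{where }\ \tilde q=(1+2\varepsilon\eta m-\mu^2)^{-1/2},\quad\frac{\mu^2}{2\eta m}<\varepsilon<1.$$

Since $m\mu L\le\mu^2$, we have $q_0<\tilde q$. The convexity of $t\mapsto t^2$ and the inequality $r_0<1$ then show that both of our bounds are smaller.

## 5. An example

The iterates in the following example can be computed exactly. It is not needed for the proofs.

**Example 5.1.** Let $0<\eta\le L$ and $H=C=\mathbb R^2$, identified with $\mathbb C$. Put $Az=az$, where $\operatorname{Re}a=\eta$ and $|a|=L$. Then $\langle Ax-Ay,x-y\rangle=\eta|x-y|^2$, so Assumption 1 holds with $x^*=0$. Choose starting points with $w_1\ne0$, and take $\lambda_1\le\mu/L$. Then $\ell=L$ and $\lambda_n=\lambda_1$ for all $n$. Moreover,

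$$x_{n+1}=(1-\lambda_1a)w_n,\qquad w_{n+1}=(1-t\lambda_1a)w_n,$$

where $t=1-1/\psi$ if $w_{n+1}$ is an average and $t=1$ otherwise.

(a) Take $\eta=L=\mu=1$ and $\lambda_1=1/4$, which violates (1.4). The coefficient $1+2\lambda_n\eta-\mu^2\lambda_n^2/\lambda_{n+1}^2$ of [11, (3.8)] equals $1/2$ and gives no contraction. The corresponding coefficient in (3.5) equals $23/16$.

(b) Run the recursions with $\mu>2\eta/L$ and $\lambda_1=\mu/L$. Then

$$|1-t\lambda_1a|^2=1+t\mu\Big(t\mu-\frac{2\eta}{L}\Big).$$

If $\psi$ is so large that $(1-1/\psi)\mu>2\eta/L$, this exceeds $1$ for both values of $t$, and $|x_n|\to\infty$ in both algorithms. So the constant $2\eta/L$ cannot be increased in a theorem that covers all $\psi>1$. We do not claim that it is optimal for a fixed $\psi$.

## 6. Conclusion

Under Assumption 1 and the condition $0<\mu<2\eta/L$, the adaptive step-sizes converge to a value in the classical range for the observed Lipschitz constant. From some index on, each projection step therefore shrinks the distance to the solution by a fixed factor, and averaging with any $\psi>1$ keeps that factor below $1$. This proves both theorems of Chu and Zhang for every initial step-size, without the golden ratio bound on $\psi$. As in [11], choosing $\mu$ requires a lower bound on $\eta/L$.
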